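# REFERENCE-BASED COMPRESSED SENSING: AN ELEMENTARY PROOF OF A CORRECTED SAMPLE COMPLEXITY BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the bound of Mota, Weizman, Deligiannis, Eldar, and Rodrigues on the number of noiseless Gaussian measurements needed by weighted $\ell_1$-$\ell_1$ minimization. Their theorem is false as printed: it omits certain components whose two weights are equal, and it overstates the success probability. We give a counterexample for each defect, and a short proof of a corrected theorem under the original hypotheses (positive weights and nondegeneracy conditions on the weights and the reference). When the omitted components are absent, the original threshold holds, with the constant $7/5$ improved to $5/4$. Our failure probability has a chi-square exponent, which is attained by a family of examples. The proof uses only the optimality conditions of a projection, rotation invariance, and two scalar integrals.

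***Index Terms*—** Compressed sensing, prior information, weighted $\ell_1$-$\ell_1$ minimization, sample complexity.

## 1. INTRODUCTION

A sparse signal can be recovered from fewer measurements when a similar signal is already known. Let $x^\star\in\mathbb R^n$ be the unknown, $\overline x\in\mathbb R^n$ the known reference, and $y=Ax^\star$ the measurements, with $A\in\mathbb R^{m\times n}$. Given weights $d,w\in\mathbb R^n$ with positive entries, *weighted $\ell_1$-$\ell_1$ minimization* is the problem

$$
\begin{aligned}\underset{x}{\text{minimize}}\quad & f(x):=\|d\circ x\|_1+\|w\circ(x-\overline x)\|_1\\ \text{subject to}\quad & Ax=y,\end{aligned}\tag{1}
$$

where $\circ$ is the entrywise product. We say that (1) *succeeds* if $x^\star$ is its unique solution, and *fails* otherwise.

The main theorem of [1] states how many Gaussian measurements make (1) succeed, and the reweighting algorithm of that paper is derived from it. *Our aim is an elementary proof of this bound.* The printed statement cannot be proved, because it is false. We therefore prove a corrected statement, and show that both corrections are necessary.

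### 1.1. Overview and contributions

The proof has two steps:

1) We bound the probability that a Gaussian null space meets a polyhedral cone by one exponential moment (Lemma 2). The idea is to project one row of $A$ onto the part of the cone annihilated by the other rows.
2) We apply this to a box of subgradients of $f$. The moment then factors into scalar integrals of only two kinds.

Both steps are proved in full. No Gaussian comparison theorem, concentration inequality, or kinematic formula is used, and the threshold and the failure probability come out of the same computation. Section 3 contains the counterexamples, which are not needed for the proof.

### 1.2. Related Work

According to [1], its proof is based on Gaussian width; it appears in a separate online note, which we have not seen. The width method [3] rests on Gordon's comparison theorem [4] and Gaussian concentration. It was applied to $\ell_1$-$\ell_1$ minimization in [2] and to several references in [5]. From [3], and from Stojnic [6] before it, we take the idea of measuring the distance from a Gaussian vector to a scaled subdifferential. Our choice of scale is that of [3]. Least-squares dual certificates [7] give elementary proofs for basis pursuit, but with $\log n$ in place of the logarithm of the ratio of dimension to sparsity.

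The inequality in Lemma 2 is not new. It follows from the conic Crofton formula and the interlacing of its tails [8], together with the exponential moment identity of McCoy and Tropp [9, Prop. 4.6]. Part (c) of our proof is the polyhedral argument behind that identity. Part (b) is a Gaussian counterpart of the face-by-face averaging in the proofs of the kinematic formula by Amelunxen and Lotz [10] and Schneider [11]. What we add is the shortcut in parts (a) and (b), where conditioning on blocks of $A$ replaces the kinematic and Gauss–Bonnet formulas, and the direct evaluation of the moment in Step 2.

## 2. WEIGHTED $\ell_1$-$\ell_1$ MINIMIZATION

### 2.1. Bound on the number of measurements

As in [1], juxtaposition of sets means intersection, and

$$
I=\{i:x_i^\star\ne0\},\quad J=\{i:x_i^\star\ne\overline x_i\},\quad K_\pm=\{i:\pm(d_i-w_i)>0\}.
$$

The components in $IJ^c\cup I^cJ$ fall into three classes:

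$$
Q_+=IJ^cK_+\cup I^cJK_-,\qquad Q_-=IJ^cK_-\cup I^cJK_+,\qquad T=\{i\in IJ^c\cup I^cJ:d_i=w_i\}.
$$

We call the elements of $T$ *ties*. Put $k=|IJ|$, which is $\overline h+h$ in [1], and put $\theta=|Q_+|$ and $\tau=|T|$. With $\operatorname{sg}$ denoting the sign and $\min\emptyset=\infty$, define

$$
\zeta=\sum_{i\in IJ}\big[d_i\operatorname{sg}(x_i^\star)+w_i\operatorname{sg}(x_i^\star-\overline x_i)\big]^2+\sum_{i\in Q_+}(d_i-w_i)^2,
$$

$$
\eta=\min\Big\{\min_{i\in Q_-}|d_i-w_i|,\ \min_{i\in Q_+\cup Q_-\cup I^cJ^c}(d_i+w_i)\Big\}.
$$

Under the hypotheses of Theorem 1 below, [1, Thm. 1] asserts that (1) fails with probability at most $\exp(-\frac12(m-\sqrt m)^2)$ whenever

$$
m\ge 2\frac{\zeta}{\eta^2}\log\frac nk+\frac75k+\theta+1.\tag{2}
$$

The corrected statement is the following.

**Theorem 1.** *Let the entries of $A$ be i.i.d. $\mathcal N(0,1/m)$. Assume that $d$ and $w$ have positive entries, that $\zeta,\eta>0$, and that $IJ$ and $I^cJ^c$ are nonempty. Set*

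$$
\mu=2\frac{\zeta}{\eta^2}\log\frac nk,\qquad \nu=m-\frac54k-\theta-\tau.
$$

*If $\nu\ge\mu$, that is, if*

$$
m\ge 2\frac{\zeta}{\eta^2}\log\frac nk+\frac54k+\theta+\tau,\tag{3}
$$

*then*

$$
\mathbb P\{(1)\text{ fails}\}\le\Big(\frac\mu\nu\Big)^{\nu/2}e^{(\nu-\mu)/2}.\tag{4}
$$

Without ties, (2) implies (3). The weights chosen by Algorithm 1 of [1] produce no ties when it estimates $I$ and $J$ correctly. Moreover, for fixed $\nu>0$, the bound (4) tends to zero with $\mu$. Thus the probability printed in [1] does hold once $\zeta/\eta^2$ is small enough, the other parameters being fixed with $\nu>0$.

**Comparison with the width method.** Let $M$ be the right side of (2) plus $\tau$, and suppose $m\ge M$. The width method bounds the failure probability by $\exp(-\frac12(\lambda_m-\omega)^2)$, where $\omega$ is the width of the descent cone and $\lambda_m\le\sqrt m$ [3, Cor. 3.3]. An estimate $\omega^2\le M-1$ therefore yields at best $\exp(-\frac12(\sqrt m-\sqrt{M-1})^2)$. Theorem 1 is at least as strong. Indeed, $\log r\le r-1$ with $r=\sqrt{\mu/\nu}$ bounds (4) by $\exp(-\frac12(\sqrt\nu-\sqrt\mu)^2)$, and

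$$
\sqrt\nu-\sqrt\mu\ \ge\ \sqrt m-\sqrt{\mu+m-\nu}\ \ge\ \sqrt m-\sqrt{M-1}.
$$

### 2.2. Step 1: Gaussian null spaces and polyhedral cones

Write $\operatorname{cone}S$ for the set of nonnegative combinations of elements of $S$, with $\operatorname{cone}\emptyset=\{0\}$.

**Lemma 2.** *Let $V\subset\mathbb R^n$ be finite, let $C=\{u:v^\top u\le0\text{ for all }v\in V\}$, and let $D\subseteq\operatorname{cone}V$ be nonempty. Let $A\in\mathbb R^{m\times n}$ and $g\in\mathbb R^n$ have i.i.d. $\mathcal N(0,1)$ entries. For $z\ge1$ and $\beta=1-1/z$,*

$$
\mathbb P\{C\cap\operatorname{null}(A)\ne\{0\}\}\le z^{-m/2}\,\mathbb E\,e^{\beta\operatorname{dist}(g,D)^2/2}.\tag{5}
$$

*Proof.* For $S\subseteq V$, define

$$
L_S=S^\perp,\qquad F_S=\{u\in L_S:v^\top u<0\text{ for all }v\in V\setminus S\},\qquad N_S=\operatorname{cone}S\subseteq L_S^\perp,
$$

and let $p_S=\mathbb P\{g\in F_S+N_S\}$. The sets $F_S$, some possibly empty, partition $C$. Each $F_S$ is open in $L_S$, and both $F_S$ and $N_S$ are invariant under positive scaling.

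The Karush–Kuhn–Tucker conditions are necessary and sufficient for a convex quadratic program with linear constraints. Hence, for any matrix $B$, a point $u$ is the Euclidean projection of $g$ onto $C\cap\operatorname{null}(B)$ if and only if, for some $S$, $v$, and $\lambda$,

$$
g=u+v+B^\top\lambda,\qquad Bu=0,\qquad u\in F_S,\qquad v\in N_S.\tag{6}
$$

**(a) An intersection makes a projection nonzero.** Take $g^\top$ to be the first row of $A$, and $B$ the other $m-1$ rows. By independence, almost surely $g$ is not orthogonal to any nonzero subspace in the finite list $L_S\cap\operatorname{null}(B)$, $S\subseteq V$.

Suppose $0\ne u_0\in F_S\cap\operatorname{null}(A)$. Then $g^\top u_0=0$, and a small move within $L_S\cap\operatorname{null}(B)$ gives $u_1\in F_S\cap\operatorname{null}(B)$ with $g^\top u_1>0$. A small positive multiple of $u_1$ is closer to $g$ than $0$ is. So, up to a null set, the event in (5) implies that (6) has a solution with $u\neq0$ for some $S$.

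**(b) The probability of each $S$.** Fix $S$, and write $g=(g_1,g_2)$ and $B=(B_1,B_2)$ in orthonormal coordinates for $L_S\oplus L_S^\perp$. The four blocks are independent and standard Gaussian. The equations in (6) become

$$
g_1=u+B_1^\top\lambda,\qquad B_1u=0,\qquad v=g_2-B_2^\top\lambda.
$$

If $\dim L_S<m$, then $B_1$ is almost surely injective, which forces $u=0$.

If $\dim L_S\ge m$, then $B_1$ almost surely has full row rank, and the equations determine $u$, $\lambda$, and $v$. The vector $u$ is the projection of $g_1$ onto $\operatorname{null}(B_1)$. It is almost surely nonzero and its law is rotation invariant in $L_S$, so $\mathbb P\{u\in F_S\}=\mathbb P\{g_1\in F_S\}$. Now condition on $(g_1,B_1)$. This fixes $u$ and $\lambda$, and $v$ has the law of $\sqrt{1+\|\lambda\|_2^2}\,g_2$. Since $N_S$ is a cone,

$$
\mathbb P\{u\in F_S,\ v\in N_S\}=\mathbb P\{g_1\in F_S\}\,\mathbb P\{g_2\in N_S\}=p_S.
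$$

A union bound now gives

$$
\mathbb P\{C\cap\operatorname{null}(A)\ne\{0\}\}\le\sum_{S:\ \dim L_S\ge m}p_S.\tag{7}
$$

**(c) Summation.** Let $E_S$ be the event $\{g\in F_S+N_S\}$. By (6) with $B=0$, on $E_S$ the projection of $g$ onto $C$ is $u=g_1\in F_S$. The events $E_S$ are therefore disjoint. On $E_S$, every $q\in D$ satisfies $\|u\|_2^2=u^\top g\le u^\top(g-q)$, so $\|g_1\|_2\le\operatorname{dist}(g,D)$.

The density of $g_1$ multiplied by $e^{\beta\|g_1\|_2^2/2}$ equals $z^{\dim L_S/2}$ times the density of $\sqrt z\,g_1$. Since $F_S$ is invariant under scaling,

$$
\mathbb E\,e^{\beta\operatorname{dist}(g,D)^2/2}\ \ge\ \sum_S\mathbb E\big[e^{\beta\|g_1\|_2^2/2}\,\mathbf 1_{E_S}\big]\ =\ \sum_S z^{\dim L_S/2}\,p_S .
$$

The last sum is at least $z^{m/2}$ times the right side of (7). $\square$

### 2.3. Step 2: a box of subgradients

*Proof of Theorem 1.* The subdifferential $\partial f(x^\star)$ is the product of the intervals in Table 1.

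**Table 1.** The factors of $\partial f(x^\star)$.

| Index in | Interval |
|---|---|
| $IJ$ | $\{d_i\operatorname{sg}(x_i^\star)+w_i\operatorname{sg}(x_i^\star-\overline x_i)\}$ |
| $IJ^c$ | $d_i\operatorname{sg}(x_i^\star)+[-w_i,w_i]$ |
| $I^cJ$ | $w_i\operatorname{sg}(x_i^\star-\overline x_i)+[-d_i,d_i]$ |
| $I^cJ^c$ | $[-(d_i+w_i),\,d_i+w_i]$ |

Let $P=IJ\cup Q_+\cup T$, a set of $k+\theta+\tau$ indices. For $i\in IJ$, let $b_i$ be the only point of the interval. For $i\in Q_+\cup T$, let $b_i$ be the endpoint with $|b_i|=|d_i-w_i|$. Then $\sum_{i\in P}b_i^2=\zeta$. Every other index lies in $Q_-\cup I^cJ^c$, and its interval contains $[-\eta,\eta]$. So $\partial f(x^\star)$ contains the box

$$
D_0=\prod_{i\in P}\{b_i\}\times\prod_{i\notin P}[-\eta,\eta].
$$

Let $V$ be the vertex set of $D_0$, and let $C$ be as in Lemma 2. If (1) fails, some feasible $x\ne x^\star$ has $v^\top(x-x^\star)\le f(x)-f(x^\star)\le0$ for all $v\in V$. Thus $C\cap\operatorname{null}(A)\ne\{0\}$. Scaling $A$ does not change its null space, so Lemma 2 applies. We use it with

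$$
D=\frac a\eta D_0,\qquad a=\sqrt{2\log(n/k)}.
$$

Here $0<a<\infty$, because the hypotheses give $1\le k<n$.

The expectation in (5) is a product over the components. Let $\gamma\sim\mathcal N(0,1)$. Completing the square shows that a single point $\{b\}$ contributes

$$
\mathbb E\,e^{\beta(\gamma-b)^2/2}=\sqrt z\;e^{(z-1)b^2/2}.
$$

The components in $P$ therefore contribute $z^{|P|/2}e^{(z-1)\mu/2}$ in total, since $a^2\zeta/\eta^2=\mu$.

An interval $[-a,a]$ contributes $1+\delta$, where the substitution $t=|\gamma|-a$ gives

$$
\delta=\sqrt{\frac2\pi}\,e^{-a^2/2}\int_0^\infty\big(e^{-t^2/(2z)}-e^{-t^2/2}\big)e^{-at}\,dt\ \le\ \frac{e^{-a^2/2}\log z}{\sqrt{2\pi}\,e\,a}.
$$

The inequality uses $e^{-at}\le1/(eat)$ and Frullani's integral $\int_0^\infty(e^{-t^2/(2z)}-e^{-t^2/2})\,dt/t=\frac12\log z$, which is checked by differentiating in $z$. Now $e^{-a^2/2}=k/n$, and $1-k/n\le\min\{1,a^2/2\}\le a/\sqrt2$. Hence

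$$
(n-k)\,\delta\le\frac{k\log z}{2e\sqrt\pi}\le\frac k8\log z.\tag{8}
$$

There are at most $n-k$ intervals, so together they contribute at most $e^{(n-k)\delta}\le z^{k/8}$. Substituting in (5),

$$
\mathbb P\{(1)\text{ fails}\}\le z^{-m/2}\,z^{|P|/2}\,e^{(z-1)\mu/2}\,z^{k/8}=z^{-\nu/2}e^{(z-1)\mu/2}.
$$

Taking $z=\nu/\mu\ge1$ gives (4). $\square$

**Ties with large weights.** If $d_i+w_i\ge\eta$ for all $i\in T$, the same proof charges less for the ties. Put $\sigma=k+\tau/2<n$ and $a^2=2\log(n/\sigma)$. For a tie, replace $\{b_i\}=\{0\}$ by whichever of $[0,\eta]$ and $[-\eta,0]$ lies in its interval. Its contribution becomes

$$
\tfrac12(\sqrt z+1+\delta)\le e^{(z-1)/4+\delta/2}.
$$

The total coefficient of $\delta$ in the exponent is then at most $n-\sigma$, and (8) holds with $\sigma$ in place of $k$. So (4) holds with $\mu=2(\zeta/\eta^2)\log(n/\sigma)+\tau/2$ and $\nu=m-k-\theta-\sigma/4$, provided that

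$$
m\ge2\frac{\zeta}{\eta^2}\log\frac n\sigma+\frac54\sigma+\theta.
$$

For unit weights, $\theta=0$, while $\zeta/\eta^2$ and $\sigma$ are the quantities $\overline h$ and $s+\xi/2$ of [2]. We thus also recover the threshold of [2, Thm. 1].

## 3. COUNTEREXAMPLES AND SHARPNESS

Both examples satisfy all the hypotheses of Theorem 1, and both have $x^\star=(1,0,\dots,0)$.

**Proposition 3 (ties must be counted).** *Let $1\le m\le n-2$. There are instances with $k=1$, $\zeta/\eta^2=1$, $\theta=0$, and $\tau=n-2$ whose success probability is arbitrarily small.*

*Proof.* Take $\overline x=(0,0,1,\dots,1)$ and $d=w=(1,1,\epsilon,\dots,\epsilon)$. Then $IJ=\{1\}$, $I^cJ^c=\{2\}$, $T=\{3,\dots,n\}$, $\zeta=4$, and $\eta=2$. The last $n-2$ columns of $A$ almost surely span $\mathbb R^m$. So there is a feasible $x$ with $x_1=x_2=0$, chosen independently of $\epsilon$. As $\epsilon\to0$, we have $f(x)\to0$, whereas $f(x^\star)\ge2$. The success probability therefore tends to zero. $\square$

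Here (2) reads $m\ge2\log n+12/5$, which holds for $n=10$ and $m=8$. This refutes the printed threshold. Taking $m=n-2$ large shows that the coefficient of $\tau$ in (3) cannot be lowered in general.

**Proposition 4 (the failure probability).** *Fix $m\ge1$ and $\mu>0$. For each $n\ge2$ there is an instance with $k=1$, $\theta=\tau=0$, and $2(\zeta/\eta^2)\log n=\mu$, such that*

$$
\liminf_{n\to\infty}\mathbb P\{(1)\text{ fails}\}\ge\mathbb P\{\chi_m^2\le\mu\}.
$$

*Proof.* Take $\overline x=0$ and $d=w=\frac12(c,1,\dots,1)$, where $c=\sqrt{\mu/(2\log n)}$. Then $\zeta=c^2$, $\eta=1$, and $f(x)=c|x_1|+\sum_{i\ge2}|x_i|$. Scale $A$ to have standard Gaussian columns $A_1,\dots,A_n$, and let $H$ be the convex hull of $A_2,\dots,A_n$. If $A_1\in cH$, there is a feasible $x$ with $x_1=0$ and $f(x)=c=f(x^\star)$, so (1) fails.

Fix $0<r<1$. With probability tending to one, $H$ contains the centered ball of radius $r\sqrt{2\log n}$. This fact is classical, and we include the argument. Choose a polytope inside the open unit ball of $\mathbb R^m$ that contains a centered ball of radius larger than $r$. Put small closed balls around its vertices, still inside the open unit ball. If they are small enough, any choice of one point from each has a convex hull containing the centered ball of radius $r$. After dilation by $\sqrt{2\log n}$, each small ball has Gaussian measure at least a constant times $n^{-\kappa}$, for some $\kappa<1$. With probability tending to one, each of them therefore contains one of $A_2,\dots,A_n$.

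The failure probability is thus at least $\mathbb P\{\|A_1\|_2\le r\sqrt\mu\}-o(1)$. Let $n\to\infty$ and then $r\to1$. $\square$

**The printed probability.** Take $m\ge3$ and $\mu=m-12/5$, so that (2) holds with equality. By the central limit theorem, $\mathbb P\{\chi^2_m\le m-12/5\}\to1/2$ as $m\to\infty$. Hence, even without ties, (2) cannot guarantee a failure probability that depends only on $m$ and tends to zero. This rules out $\exp(-\frac12(m-\sqrt m)^2)$.

**The exponent in (4).** Take instead $\mu=\alpha m$, with $0<\alpha<1$ fixed. In these examples $\nu=m-5/4$, so the bound (4) equals $\exp(-\frac m2(\alpha-1-\log\alpha)+o(m))$. By Cramér's theorem, $\mathbb P\{\chi_m^2\le\alpha m\}$ has the same exponent. The exponent in (4) is therefore exact for this family, when $n\to\infty$ first and then $m\to\infty$.

## 4. CONCLUSIONS

The sample complexity theorem of [1] needs two repairs: ties must be counted, and the failure probability must depend on how far $m$ exceeds the threshold. With these repairs, and under the original hypotheses, it follows from one projection argument and two scalar integrals, with a smaller constant. Lemma 2 holds for every polyhedral cone, so Step 1 applies unchanged to other piecewise linear convex objectives with noiseless Gaussian measurements.
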